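# TRAINABLE NEAR-CLIFFORD CIRCUITS THAT ARE BQP-HARD AFTER ONE GRADIENT STEP, AND NO SOONER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a variational quantum circuit, classical hardness matters at the parameters that initialization and training actually visit. Near Clifford circuits, inverse-polynomial gradients are known to coexist with a BQP-hard point placed by hand. We strengthen this result in two ways, using local observables on a line. First, a gradient of constant size coexists with hardness at almost every point of a slightly off-center cube of nearly the full patch width. Second, from every point of a patch of constant width, gradient descent enters a BQP-hard region in one step and stays there while approaching the minimum cost. Neither the displacement nor the gradient step can be removed. For every circuit of Clifford gates and independently parameterized Pauli rotations, and every sign-symmetric initialization, Pauli expectation values can be estimated classically to any constant mean-square error in polynomial time.

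## 1 INTRODUCTION

Variational quantum algorithms tune the angles of a circuit to minimize an expectation value. Their gradients can be exponentially small at random parameters (McClean et al., 2018), and the known ways of preventing this often make the model classically simulable (Cerezo et al., 2025). Trainability and hardness can be combined by placing a fixed hard circuit beside an easy trainable one (Gil-Fuster et al., 2024). The question is more delicate when all fixed gates are Clifford, because any hardness must then come from the parameters.

Consider such a circuit with $D$ parameters in the patch $[-\sigma,\sigma]^D$. At constant accuracy, Lerch et al. (2024) evaluate the cost in polynomial time at every point when $\sigma=O(D^{-1})$, and at typical points when $\sigma=O(D^{-1/2})$. Meyer et al. (2026) conjectured that beyond the latter scale there is a transition patch with polynomially small gradients and superpolynomial complexity. Other average-case simulation guarantees assume noise (Fontana et al., 2023) or locally scrambling layers (Angrisani et al., 2024). Chen et al. (2025) record the case of general parameterized circuits as open.

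The closest work is Anonymous (2026, Theorem 6.1). For $\sigma=D^{-r}$ with $0<r<1/2$, it constructs a cost with inverse-polynomial gradients and one explicit BQP-hard point in the patch. It leaves open average-case hardness and locality, and does not show that optimization succeeds. Senge (2026, §10.30.8) reports hardness for every rational $r<1$ in a hardware-efficient ansatz with a one-qubit observable, again at worst-case points.

**Our contributions.** Theorem 7.1 has three parts.

1. For every rational $0<r<1$, the hard point becomes almost all of a sub-cube of half-width $(1-o(1))D^{-r}$, and the gradient second moment becomes a constant.
2. Ordinary gradient descent on a nearest-neighbor Hamiltonian finds the hard region by itself. It needs one step, from any point of a patch whose width does not depend on $D$.
3. Average-case hardness at constant accuracy on the centered patch is impossible at every width, unless $\mathsf{BQP}\subseteq\mathsf{BPP}$. We obtain the running time $D^{O(\log(1/\epsilon))}$ of Lerch et al. without restricting $\sigma$. The magnitudes of the angles may even be adversarial, since only their signs need to be random.

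Splitting a gate into many small rotations is taken from Anonymous (2026). Robustness comes from Aharonov & Ben-Or (2008) and von Neumann (1956). The simulator uses four known ideas: orthogonality of Pauli paths (Aharonov et al., 2023; Fontana et al., 2023), sampling from channel decompositions (Bennink et al., 2017), working modulo a stabilizer group (see Aziz et al., 2025), and deleting small Pauli coefficients (see Rudolph et al., 2025). The new ingredients are the gadget of Section 3.2 and the adaptive expansion of Section 6, whose error bound does not depend on the angles or the depth.

**Disclaimer.** The hard circuits are engineered, and their constants are far from practical. The simulation theorem holds for every circuit in the model.

## 2 NOTATIONS

A *Pauli* is a Pauli string with a sign $\pm1$, and $R_G(\theta)=e^{-i\theta G/2}$. A Pauli-rotated Clifford (PRC) circuit on $N$ qubits is

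$$U(\boldsymbol\theta)=W_{D+1}R_{V_D}(\theta_D)W_D\cdots R_{V_1}(\theta_1)W_1,$$

with Clifford circuits $W_j$ and one-qubit Paulis $V_j$. (A final rotation on an idle qubit gives the format of Anonymous (2026), which omits $W_{D+1}$.) An observable is given as a real combination $H=\sum_ic_iP_i$ of Paulis, and $|H|_1=\sum_i|c_i|$. The cost is $C(\boldsymbol\theta)=\langle0|U^\dagger HU|0\rangle$. If a Pauli $P$ anticommutes with $G$, then

$$R_G(\theta)^\dagger PR_G(\theta)=\cos\theta\,P+\sin\theta\,(iGP).\tag{1}$$

The parameter-shift rule (Schuld et al., 2019) states that $\partial_kC(\boldsymbol\theta)=\frac12[C(\boldsymbol\theta+\frac\pi2e_k)-C(\boldsymbol\theta-\frac\pi2e_k)]$. In particular, $|\partial_kC|\le\|H\|$.

QCA is the BQP-complete promise problem of deciding whether a Clifford+T circuit $Q$ outputs 1 with probability $p(Q)\ge2/3$ or $p(Q)\le1/3$. A family of costs $C_Q$ is *BQP-hard throughout* explicit sets $\mathcal S_Q$ *at accuracy* $\gamma$ if a deterministic polynomial-time algorithm decides $Q$ when given any $\boldsymbol\theta\in\mathcal S_Q$ and any number within $\gamma$ of $C_Q(\boldsymbol\theta)$.

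A distribution on $\mathbb R^D$ is *sign-symmetric* if negating any one coordinate preserves it. Examples are $\mathrm{Unif}([-\sigma,\sigma]^D)$ and $\mathcal N(0,\sigma^2I)$, for every $\sigma$. Running times count arithmetic operations, and polynomially many bits of precision suffice throughout.

## 3 CONSTRUCTION OF THE SELF-CALIBRATING FAMILY

### 3.1 A ROBUST SOURCE CIRCUIT

We use the measurement-free threshold theorem for general local noise.

**Fact 3.1** (Aharonov & Ben-Or, 2008; Sections 7–9 of the arXiv version). *There are a constant $\varepsilon_{\rm th}>0$ and a polynomial-time map from Clifford+T circuits $Q$ to Clifford+T circuits $Q_1$, with ancillas in $|0\rangle$ and no intermediate measurements, with the following property. Let each gate of $Q_1$ be followed by an arbitrary channel on its qubits within diamond distance $\varepsilon_{\rm th}$ of the identity. Then the (recursive) majority vote of a designated block of output bits is 1 with probability within $0.01$ of $p(Q)$.*

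**Lemma 3.2.** *There are a constant $0<\varepsilon_1\le1/20$ and a polynomial-time map from QCA instances $Q$ to circuits $Q'$ of Clifford and $T$ gates with one output qubit $o$, with the following property. If each $T$ gate is replaced by any one-qubit channel within diamond distance $\varepsilon_1$ of it, then measuring $o$ decides $Q$ with probability at least $0.95$.*

*Proof.* See Appendix A.1. □

### 3.2 THE CALIBRATION GADGET

We need a gate whose angle can be read from local expectation values, whatever the state of the data. Take a data qubit $d$ and fresh qubits $a,b$ in $|00\rangle$. For $v=(x,y,z)$, define

$$\Gamma(v)=\mathrm{CNOT}_{d\to b}\;R_{Z_dX_aX_b}(z)\;R_{Y_b}(y)\;R_{Y_a}(x),\qquad v_T=\left(\tfrac\pi2,\tfrac\pi2,\tfrac\pi4\right).$$

**Lemma 3.3.** *For every state of the other qubits, the state after $\Gamma(v)$ satisfies*

$$\langle X_a\rangle=\sin x,\quad\langle X_b\rangle=\sin y,\quad\langle Z_a\rangle=\cos x\cos z,\quad\langle X_aY_b\rangle=-\cos y\sin z.$$

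*The channel on $d$ obtained by discarding $a,b$ is within diamond distance $\|v-v_T\|_1$ of the $T$ gate.*

*Proof.* See Appendix A.2. □

For $\lambda>0$, the two-qubit observable $h=X_a+X_b+\lambda(Z_a-X_aY_b)$ therefore has expectation

$$f(v)=\sin x+\sin y+\lambda(\cos x\cos z+\cos y\sin z).$$

### 3.3 CHOICE OF CONSTANTS

For a positive integer $L$ and $\eta>0$, set

$$\Lambda=\mathrm{diag}(1,1,L),\qquad\Phi(v)=v+\eta\Lambda\nabla f(v),\qquad|v|_\Lambda=\|\Lambda^{-1/2}v\|_2.$$

**Lemma 3.4.** *There are an integer $L$, rationals $\lambda\in(0,1)$ and $\eta>0$, constants $\rho\in(0,1)$, $R>0$ and $\varepsilon_0\in(0,1/20]$, and a global maximizer $v^*$ of $f$, such that:*

1. *If $|v-v^*|_\Lambda\le R$, then $\|v-v_T\|_1\le\varepsilon_1$ and $|\Phi(v)-v^*|_\Lambda\le\rho|v-v^*|_\Lambda$.*
2. *If $\|v\|_\infty\le\varepsilon_0$, then $|\Phi(v)-v^*|_\Lambda\le R/2$, and every partial derivative of $f$ at $v$ is at least $\lambda/2$.*

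*Proof.* See Appendix A.3. □

These constants are fixed from now on.

### 3.4 THE CIRCUIT AND ITS OBSERVABLES

Add to $Q'$ an idle qubit carrying as many $T$ gates as the description length of $Q$. Number all $T$ gates $1,\dots,t$, with gate 1 on the idle qubit. Replace gate $j$ by $\Gamma(v_j)$ with its own ancillas $a_j,b_j$, which no other gate uses.

Fix an integer $K\ge1$. Split the rotations by $x_j$, $y_j$ and $z_j$ into $K$, $K$ and $LK$ consecutive rotations, each with its own parameter. Then $v_j=v_j(\boldsymbol\theta)$ is a vector of block sums, and

$$D=(L+2)Kt.$$

The result is a PRC circuit, since $R_{Z_dX_aX_b}$ is a Clifford conjugate of a one-qubit rotation. Arrange the qubits on a line with $a_j$ next to $b_j$. Compiling the fixed Clifford gates into nearest-neighbor gates leaves the unitary unchanged.

We use two observables, the second with a rational weight $w>0$:

$$H^{\rm out}=\tfrac13(Z_o+X_{a_1}+Z_{a_1}),\qquad H^{\rm tr}=wZ_o-\sum_{j=1}^th_j.$$

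Write $\zeta(\boldsymbol\theta)=\langle Z_o\rangle$. This function depends only on the block sums, and not on $v_1$. By Lemma 3.3, the costs are

$$C^{\rm out}=\tfrac13(\zeta+\sin x_1+\cos x_1\cos z_1),\qquad C^{\rm tr}=w\zeta-\sum_{j=1}^tf(v_j).\tag{2}$$

Define the *initial region* and the *hard region* by

$$\mathcal I_Q=\{\boldsymbol\theta:\|v_j\|_\infty\le\varepsilon_0\text{ for all }j\},\qquad\mathcal H_Q=\{\boldsymbol\theta:\|v_j-v_T\|_1\le\varepsilon_1\text{ for all }j\}.$$

Lemmas 3.2 and 3.3 show that, everywhere on $\mathcal H_Q$,

$$\zeta\le-0.9\ \text{ for yes-instances},\qquad\zeta\ge0.9\ \text{ for no-instances}.\tag{3}$$

For $\boldsymbol\theta\sim\mathrm{Unif}([-\sigma,\sigma]^D)$, Hoeffding's inequality applied to the $3t$ block sums gives

$$\Pr\Big[\max_j\|v_j\|_\infty>\varepsilon\Big]\le6t\exp\Big(-\frac{\varepsilon^2}{2LK\sigma^2}\Big).\tag{4}$$

## 4 GRADIENT SCALING AND GRADIENT DESCENT

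### 4.1 CONSTANT SECOND MOMENT

**Proposition 4.1.** *Let $0<\sigma\le1$ and $\boldsymbol\theta\sim\mathrm{Unif}([-\sigma,\sigma]^D)$. For every parameter $\theta_k$ in the block $x_1$,*

$$\mathbb E[(\partial_kC^{\rm out})^2]\ge\frac1{18},\qquad\mathrm{Var}(\partial_kC^{\rm out})\ge\frac{\sigma^2}{72}.$$

*Proof.* See Appendix A.4. □

### 4.2 THE TRAINING TRAJECTORY

**Theorem 4.2.** *There is a constant $w_0>0$ such that the following holds for $0<w\le w_0$. Let $\boldsymbol\theta^{(0)}\in\mathcal I_Q$ and*

$$\boldsymbol\theta^{(n+1)}=\boldsymbol\theta^{(n)}-\frac\eta K\nabla C^{\rm tr}(\boldsymbol\theta^{(n)}).$$

*Then $|\partial_kC^{\rm tr}(\boldsymbol\theta^{(0)})|\ge\lambda/4$ for every $k$. For every $n\ge1$, we have $\boldsymbol\theta^{(n)}\in\mathcal H_Q$, $\|\boldsymbol\theta^{(n)}-\boldsymbol\theta^{(0)}\|_\infty\le2/K$, and*

$$C^{\rm tr}(\boldsymbol\theta^{(n)})-\min_{\mathbb R^D}C^{\rm tr}\le2w+O(t\rho^{2n}+tw^2).\tag{5}$$

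*Proof.* See Appendix A.5. □

For example, with $w=w_0/t$ the cost is within $O(1/t)$ of its global minimum after $O(\log t)$ steps.

## 5 A CLASSICALLY HARD REGION

**Theorem 5.1.** *Throughout $\mathcal H_Q$, the cost $C^{\rm out}$ is BQP-hard at accuracy $1/4$, and $C^{\rm tr}$ is BQP-hard at accuracy $w/2$.*

*Proof.* On $\mathcal H_Q$ we have $|\sin x_1+\cos x_1\cos z_1-1|\le\varepsilon_1^2/2+\varepsilon_1\le0.1$. By (2) and (3), $C^{\rm out}\le1/15$ for yes-instances and $C^{\rm out}\ge3/5$ for no-instances. Both bounds are at distance $4/15>1/4$ from the threshold $1/3$.

For $C^{\rm tr}$, compute $\sum_jf(v_j)$ to within $w/10$ and add it to the estimate. The result is within $0.6w$ of $w\zeta$, so by (3) its sign decides $Q$. □

**Theorem 5.2** (Average-case hardness inside the patch). *Fix rationals $0<r<\kappa<\min\{1,2r\}$, and let $K=\lceil t^{\kappa/(1-\kappa)}\rceil$. For large $D$, the patch $[-D^{-r},D^{-r}]^D$ contains an explicit cube of half-width $D^{-r}-O(D^{-\kappa})$, all but a fraction $\exp(-\Omega(D^{2r-\kappa}))$ of which lies in $\mathcal H_Q$.*

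*If a classical polynomial-time algorithm estimates $C^{\rm out}$ within $1/4$ with probability at least $2/3$ at a uniformly random point of this cube, for every $Q$, then $\mathsf{BQP}\subseteq\mathsf{BPP}$.*

*Proof.* We have $D=\Theta(t^{1/(1-\kappa)})$, so $K=\Theta(D^\kappa)$. Let $\boldsymbol\theta^\star$ be constant on each block, with $v_j(\boldsymbol\theta^\star)=v_T$ for all $j$. Then $\|\boldsymbol\theta^\star\|_\infty<2/K$. The cube with center $\boldsymbol\theta^\star$ and half-width $D^{-r}-2/K$ therefore lies in the patch. Applying (4) to $\boldsymbol\theta-\boldsymbol\theta^\star$ with $\varepsilon=\varepsilon_1/3$ bounds the exceptional fraction.

Sampling a point, running the estimator and applying Theorem 5.1 decides $Q$ with probability $2/3-o(1)$. Repetition amplifies this. □

## 6 CLASSICAL SIMULATION UNDER SIGN-SYMMETRIC INITIALIZATION

**Theorem 6.1.** *There is a randomized classical algorithm that takes a PRC circuit with $D\ge2$ parameters, an observable $H$, a point $\boldsymbol\theta$ and $\epsilon\in(0,1/2]$. It runs in time $\mathrm{poly}(\text{input size})\cdot D^{O(\log(1/\epsilon))}$, and under every sign-symmetric distribution of $\boldsymbol\theta$ its output $\widehat C$ satisfies*

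$$\mathbb E\big[(\widehat C-C(\boldsymbol\theta))^2\big]\le\epsilon^2|H|_1^2.$$

*The same holds with any partial derivative $\partial_kC$ in place of $C$.*

### 6.1 NORMAL FORM

By the triangle inequality in $L^2$, it suffices to treat a single Pauli observable. Derivatives follow from the parameter-shift rule, because a shift by $\pm\pi/2$ inserts a fixed Clifford gate. Condition on the magnitudes $|\theta_j|$. Appendix B.1 reduces the problem to estimating

$$C(s)=\mathrm{Tr}\big[O\,\mathcal R_D\cdots\mathcal R_1(|0\rangle\langle0|)\big]\tag{6}$$

for uniform $s\in\{\pm1\}^D$. Here $\mathcal R_j$ is the channel of $R_{G_j}(s_j\beta_j)$. The Paulis $O,G_j$ and the angles $\beta_j\in(0,\pi/4]$ do not depend on $s$.

Let $\chi(P)\in\mathbb F_2^N$ mark the positions where $P$ has a factor $X$ or $Y$, and put $g_j=\chi(G_j)$.

### 6.2 AN ADAPTIVE EXPANSION

Define the maps

$$\mathcal D_j(\tau)=\tfrac12(\tau+G_j\tau G_j),\quad\mathcal A_j(\tau)=\tfrac12(\tau-G_j\tau G_j),\quad\mathcal J_j(\tau)=-\tfrac i2[G_j,\tau],$$

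and the numbers

$$q_j=2\sin^2\beta_j\in(0,1],\qquad\mu_j=1-\frac1{2(1+\cos\beta_j)}\in\left(0,\tfrac34\right].$$

Direct expansion gives $\mathcal R_j=\mathcal D_j+\cos\beta_j\,\mathcal A_j+s_j\sin\beta_j\,\mathcal J_j$. Since $\mathrm{id}=\mathcal D_j+\mathcal A_j$ and $1-q_j+q_j\mu_j=\cos\beta_j$, it follows that

$$\mathcal R_j=(1-q_j)\,\mathrm{id}+q_j\,\mathcal D_j+q_j\mu_j\,\mathcal A_j+s_j\sin\beta_j\,\mathcal J_j.\tag{7}$$

We apply (7) only at certain gates, depending on the terms chosen earlier. A *history* $\omega$ assigns a letter to each gate, in time order, while maintaining a subspace $F_j\subseteq\mathbb F_2^N$ with $F_0=\{0\}$.

- If $g_j\in F_{j-1}$, gate $j$ is *old*. It gets the letter $\mathsf R$, which stands for $\mathcal R_j$ with coefficient 1.
- Otherwise gate $j$ is *new*. It gets one of the letters $\mathsf I,\mathsf D,\mathsf A,\mathsf J$, which stand for the four terms of (7).
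- After $\mathsf R$ or $\mathsf I$, set $F_j=F_{j-1}$. After the other letters, set $F_j=F_{j-1}+\mathrm{span}(g_j)$.

Let $c_\omega(s)$ be the product of the coefficients. Let $T_\omega(s)$ be the value of (6) with each $\mathcal R_j$ replaced by the chosen map, without its coefficient. Expanding one gate at a time gives

$$C=\sum_\omega c_\omega T_\omega.$$

The *order* of a history is its number of letters $\mathsf A$ and $\mathsf J$. Let $C_{>k}$ be the part of the sum with order greater than $k$.

**Lemma 6.2** (Decay in the order). *For every $k\ge0$, $\mathbb E_s[C_{>k}^2]\le(9/16)^{k+1}$.*

*Proof.* See Appendix B.2. □

**Lemma 6.3** (One history). *For every history $\omega$ and $\xi\in(0,1)$, a deterministic algorithm computes, in time $\mathrm{poly}(N,D,1/\xi)$, a number $\widetilde T_\omega(s)\in[-1,1]$ with $\mathbb E_s[(\widetilde T_\omega-T_\omega)^2]\le(D\xi)^2$.*

*Proof.* See Appendix B.3. □

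### 6.3 THE ALGORITHM

*Proof of Theorem 6.1.* Put $k=\lceil\log_{4/3}(3/\epsilon)\rceil$. A *skeleton* $\Sigma$ labels at most $k$ gates with $\mathsf A$ or $\mathsf J$. There are at most $M=(2D+1)^k$ skeletons. Let $c_\Sigma(s)\in[-1,1]$ be the product of the coefficients of these letters.

Given $\Sigma$, generate a history in time order. At a labeled gate, use the label if the gate is new, and abort if it is old. At an unlabeled gate, use $\mathsf R$ if it is old. If it is new, choose $\mathsf D$ with probability $q_j$ and $\mathsf I$ otherwise. Aborted runs have value 0. This process does not depend on $s$, and

$$C-C_{>k}=\sum_\Sigma c_\Sigma\,\mathbb E[T_\omega\mid\Sigma].$$

For each skeleton, average $\widetilde T_\omega$ over $\lceil(3M/\epsilon)^2\rceil$ independent runs, with $\xi=\epsilon/(3MD)$. Output the sum of these averages weighted by $c_\Sigma$.

In $L^2$, each skeleton contributes at most $\epsilon/(3M)$ from sampling and at most $\epsilon/(3M)$ from Lemma 6.3. By Lemma 6.2, the omitted part contributes at most $(3/4)^{k+1}\le\epsilon/3$. The total error is at most $\epsilon$. The running time is polynomial in the input size, $M$ and $1/\epsilon$. □

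## 7 MAIN RESULT

**Theorem 7.1.** *There are absolute constants $\sigma_0,w_0,\eta>0$ and $\rho<1$ for which the following hold. The circuits in items 1 and 2 are nearest-neighbor PRC circuits on a line, built from a QCA instance $Q$ in deterministic polynomial time.*

1. ***Hardness on almost all of a sub-cube.*** *Fix rationals $0<r<\kappa<\min\{1,2r\}$. There is a cost whose observable has three one-qubit Pauli terms and $|H|_1=1$, such that a designated derivative satisfies*
$$\mathbb E[(\partial_kC)^2]\ge1/18,\qquad\mathrm{Var}(\partial_kC)\ge D^{-2r}/72$$
*under $\mathrm{Unif}([-D^{-r},D^{-r}]^D)$. This patch contains a cube of half-width $D^{-r}-O(D^{-\kappa})$. The cost is BQP-hard at accuracy $1/4$ throughout all but a fraction $\exp(-\Omega(D^{2r-\kappa}))$ of that cube.*

2. ***Hardness after one gradient step.*** *For every rational $w\in(0,w_0]$, there is a cost given by a nearest-neighbor Hamiltonian with bounded coefficients, all of whose partial derivatives have magnitude $\Omega(1)$ at every point of $[-\sigma_0,\sigma_0]^D$. Run gradient descent with learning rate $\eta$ from any such point. Then every iterate $n\ge1$:*
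   - *lies in a set throughout which the cost is BQP-hard at accuracy $w/2$;*
   - *gives a circuit whose output qubit decides $Q$ with probability at least $0.95$;*
   - *has cost within $2w+O(D\rho^{2n}+Dw^2)$ of the global minimum.*

   *With learning rate $\Theta(D^{-\kappa})$, the same holds for the circuit of item 1 from all but a fraction $\exp(-\Omega(D^{2r-\kappa}))$ of its patch. In that case no parameter moves by more than $O(D^{-\kappa})$.*

3. ***No average-case hardness at symmetric initialization.*** *For every PRC circuit, every observable with $|H|_1\le1$, every sign-symmetric distribution, and all $\gamma,\delta\in(0,1/2]$, the cost can be estimated classically within $\gamma$, with probability at least $1-\delta$, in time*
$$\mathrm{poly}(\text{input size})\cdot D^{O(\log(1/(\gamma\delta)))}.$$
*For constant $\gamma$ and $\delta$ this is polynomial. Hence the sub-cube in item 1 cannot be replaced by a centered cube of any width, for any such family, unless $\mathsf{BQP}\subseteq\mathsf{BPP}$.*

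*Proof.* Item 1 follows from Proposition 4.1 and Theorems 5.1 and 5.2.

For item 2, take $K=1$ and $\sigma_0=\varepsilon_0/L$. The whole patch then lies in $\mathcal I_Q$, and Theorems 4.2 and 5.1 and Eq. (3) apply. For the circuit of item 1, Eq. (4) with $\varepsilon=\varepsilon_0$ bounds the fraction of the patch outside $\mathcal I_Q$.

Item 3 is Theorem 6.1 with $\epsilon=\gamma\sqrt\delta$, followed by Markov's inequality. □

## 8 LIMITATIONS

At inverse-polynomial accuracy the simulator takes time $D^{O(\log D)}$, and we do not know whether polynomial time is possible. It requires Clifford fixed gates and unshared parameters. It estimates expectation values and does not sample measurement outcomes.

The hard sub-cube has nearly the full width of the patch but a small fraction of its volume. For $r\le1/2$, its displacement can be $\sigma^{2-\nu}$ for any fixed small $\nu>0$, where $\sigma=D^{-r}$. We have not shown that displacements much smaller than $\sigma^2$ are always easy.

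The constant gradient in item 1 comes from a gadget disconnected from the computation. Item 2 controls every derivative, but its Hamiltonian is extensive, so the accuracy $w/2$ is small relative to its norm. We also make no hardness claim about the exact global minimum.

## 9 CONCLUSION

In the near-Clifford model, widening a centered patch never makes typical normalized costs hard at constant accuracy. A vanishing relative bias in the initialization is enough to do so, and one gradient step on a local Hamiltonian can supply that bias. Classical simulability at initialization therefore does not extend even to the first iterate of training, unless $\mathsf{BQP}\subseteq\mathsf{BPP}$.

## A PROOFS FOR THE HARD FAMILY

### A.1 Proof of Lemma 3.2

A Toffoli gate has an exact circuit of Clifford gates and seven $T$ gates, using $T^\dagger=S^\dagger T$. First reduce the error of $Q$ to $0.01$ by a constant number of repetitions and a majority vote. Then apply Fact 3.1, and set $\varepsilon_1=\min\{\varepsilon_{\rm th},1/2100\}$. A channel within $\varepsilon_1$ of $T$ is $T$ followed by a channel within $\varepsilon_1$ of the identity. The ideal vote on the output block is therefore wrong with probability at most $0.02$.

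It remains to compute this vote with imperfect gates. It has a polynomial-time constructible NAND formula of logarithmic depth (see Wegener, 1987). We protect the formula by von Neumann's construction.

Implement each NAND or three-bit majority gate as follows. Copy its inputs to fresh work qubits with CNOTs, compute the gate with at most three Toffolis, and copy the result to a fresh wire. Once written, a wire is used only as a CNOT control, so it may be regarded as measured. The same is true of the output block. Each Boolean gate is thus a classical channel with its own randomness, and it errs on any given input with probability at most $21\varepsilon_1\le0.01$.

Condition on the output block. We show by induction that a formula of depth $\ell$ can be computed with error at most $0.02$ using $O(6^\ell)$ gates. Make three independent copies of the top NAND gate together with the circuits for its two subformulas. Each copy is wrong with probability at most $0.05$. Their noisy majority is wrong with probability at most $3(0.05)^2+0.01<0.02$.

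The final circuit has polynomial size and total error at most $0.04$. □

### A.2 Proof of Lemma 3.3

After the first two rotations, $a$ and $b$ are unentangled from each other and from the rest. Their Bloch vectors are $(\sin x,0,\cos x)$ and $(\sin y,0,\cos y)$.

Conjugation by the CNOT fixes $X_a$, $X_b$ and $Z_a$, and sends $X_aY_b$ to $Z_dX_aY_b$. Conjugation by $R_{Z_dX_aX_b}(z)$ fixes $X_a$ and $X_b$. By (1), it sends

$$Z_a\mapsto\cos z\,Z_a+\sin z\,Z_dY_aX_b,\qquad Z_dX_aY_b\mapsto\cos z\,Z_dX_aY_b-\sin z\,Z_b.$$

Terms containing $Y_a$ or $Y_b$ have expectation zero, which gives the four formulas.

At $v=v_T$ both ancillas are in $|+\rangle$. The third rotation then applies $R_Z(\pi/4)$ to $d$, which is $T$ up to phase, and the CNOT acts trivially. Finally, $\|\Gamma(v)-\Gamma(v_T)\|\le\frac12\|v-v_T\|_1$, and the diamond distance of the induced channels is at most twice this norm. □

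### A.3 Proof of Lemma 3.4

For $\lambda>0$, put $A=\sqrt{1+\lambda^2/2}$, $x_\lambda=\operatorname{arccot}(\lambda/\sqrt2)$ and $v^*=(x_\lambda,x_\lambda,\pi/4)$. By Cauchy–Schwarz,

$$f(v)\le\sqrt{1+\lambda^2\cos^2z}+\sqrt{1+\lambda^2\sin^2z}\le2A=f(v^*).$$

So $v^*$ is a global maximizer, and hence a fixed point of $\Phi$. With $B=\lambda/(\sqrt2A)$, differentiation gives

$$-\nabla^2f(v^*)=\begin{pmatrix}A&0&-B\\0&A&B\\-B&B&\lambda^2/A\end{pmatrix}.$$

The Schur complement of the upper $2\times2$ block is $\lambda^2/A-2B^2/A=\lambda^4/(2A^3)>0$. The matrix is therefore positive definite.

For each $L\ge2$, the intermediate value theorem gives $\lambda\in(0,1/L)$ with $L\lambda x_\lambda=\pi/4$. Take $\eta=x_\lambda$. Since $\nabla f(0)=(1,1,\lambda)$, these choices give

$$\Phi(0)=\eta(1,1,L\lambda)=v^*.$$

As $L\to\infty$, we have $v^*\to v_T$, and the positive definite matrix

$$E=-\eta\Lambda^{1/2}\nabla^2f(v^*)\Lambda^{1/2}$$

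tends to $\mathrm{diag}(\pi/2,\pi/2,0)$. Fix $L$ so large that $\|v^*-v_T\|_1<\varepsilon_1$ and all eigenvalues of $E$ lie in $(0,2)$. With respect to $|\cdot|_\Lambda$, the Jacobian of $\Phi$ at $v^*$ has operator norm $\|I-E\|<1$.

By continuity, there are $R>0$ and $\rho<1$ that work for all $(\lambda,\eta)$ near the chosen pair in the following sense. On the $|\cdot|_\Lambda$-ball of radius $R$ about $v^*=v^*(\lambda)$, the Jacobian has norm at most $\rho$, and $\|v-v_T\|_1\le\varepsilon_1$. The mean value inequality gives item 1.

Choose a rational pair close enough that also $|\Phi(0)-v^*|_\Lambda\le R/4$. Item 2 then holds for small $\varepsilon_0$, by continuity at $v=0$. □

### A.4 Proof of Proposition 4.1

By (2), $\partial_kC^{\rm out}=\frac13(\cos x_1-\sin x_1\cos z_1)$. The sums $x_1$ and $z_1$ are independent and symmetric. The second term therefore has mean zero and is uncorrelated with the first.

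Put $u=\sin(2\sigma)/(2\sigma)$, which lies in $[0,1-\sigma^2/2]$ for $\sigma\le1$. Then

$$\mathbb E\cos^2x_1=\frac{1+u^K}2\ge\frac12,\quad\mathbb E\cos^2z_1=\frac{1+u^{LK}}2\ge\frac12,\quad\mathbb E\sin^2x_1=\frac{1-u^K}2\ge\frac{\sigma^2}4.$$

The first term contributes at least $1/18$ to the second moment. The second contributes at least $\sigma^2/72$ to the variance. □

### A.5 Proof of Theorem 4.2

Put $c=\eta\sqrt{L+2}$, and choose a rational $w_0>0$ with $w_0\le\lambda/4$ and $cw_0\le(1-\rho)R/2$. The bound on the initial derivatives follows from (2), Lemma 3.4(2) and $|\partial_k\zeta|\le1$.

All parameters in a block have the same derivative. Summing the update over each block gives

$$v_j^{(n+1)}=\Phi(v_j^{(n)})-\eta w\Lambda\nabla_{v_j}\zeta.$$

The last term has $|\cdot|_\Lambda$-norm at most $cw$. Let $d_n=\max_j|v_j^{(n)}-v^*|_\Lambda$. By Lemma 3.4(2), $d_1\le R/2+cw\le R$. By Lemma 3.4(1), $d_n\le R$ implies $d_{n+1}\le\rho d_n+cw\le R$. Hence $\boldsymbol\theta^{(n)}\in\mathcal H_Q$ for all $n\ge1$, and

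$$d_n\le\rho^{n-1}R+\frac{cw}{1-\rho}.$$

Each block sum differs from its initial value by at most $\pi/2+\varepsilon_0+\varepsilon_1<2$. This change is shared equally among at least $K$ parameters, so each moves by at most $2/K$.

Since $\nabla f(v^*)=0$ and $f$ has bounded second derivatives, $f(v^*)-f(v_j^{(n)})=O(d_n^2)$. Therefore

$$C^{\rm tr}(\boldsymbol\theta^{(n)})\le-tf(v^*)+w+O(td_n^2).$$

On the other hand, $C^{\rm tr}\ge-tf(v^*)-w$ everywhere. This proves (5). □

## B PROOFS FOR THE SIMULATION THEOREM

### B.1 Reduction to the normal form

Given the magnitudes, we may write $\theta_j=s_j|\theta_j|$ with independent uniform signs. If $\theta_j=0$, the algorithm draws $s_j$ itself. Write $|\theta_j|=n_j\pi/2+\beta_j$ with $n_j\in\mathbb Z$ and $|\beta_j|\le\pi/4$. Define $\ell_j\in\{0,1\}$ by $(-1)^{\ell_j}=s_j^{n_j}$. Up to phase,

$$R_{V_j}(\theta_j)=V_j^{\ell_j}\,R_{V_j}(s_j\beta_j)\,R_{V_j}(n_j\pi/2).$$

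The last factor is a Clifford gate independent of $s$. Move these factors and all the $W_j$ to the end of the circuit, and absorb them into the observable. This gives a Pauli $O$ and gates $G_j^{\ell_j}R_{G_j}(s_j\beta_j)$, where $O$ and $G_j$ do not depend on $s$.

Next move the Paulis $G_j^{\ell_j}$ to the end. This multiplies the cost by a computable sign and replaces $s_j$ by

$$s_j'=s_j\prod_{i<j:\ G_iG_j=-G_jG_i}s_i^{n_i}.$$

The map $s\mapsto s'$ is triangular and therefore bijective, so $s'$ is uniform. Finally, delete the gates with $\beta_j=0$, and absorb the sign of each remaining $\beta_j$ into $G_j$. This gives (6). □

### B.2 Proof of Lemma 6.2

**Paths.** A *path* is a sequence $P_D=O,P_{D-1},\dots,P_0$ in which each gate $j$ has one of three types:

- *idle*: $P_j$ commutes with $G_j$, and $P_{j-1}=P_j$;
- *stay*: $P_j$ anticommutes with $G_j$, and $P_{j-1}=P_j$;
- *jump*: $P_j$ anticommutes with $G_j$, and $P_{j-1}=iG_jP_j$.

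A path is determined by its set $S$ of jumps. It *survives* if $\chi(P_0)=0$. In that case $\langle0|P_0|0\rangle=\pm1$, and otherwise this expectation is zero.

Propagating $O$ backward through a history gives

$$c_\omega T_\omega=\sum_S\langle0|P_0|0\rangle\prod_{j\in S}s_j\prod_{j=1}^Dm_j(S,\omega),$$

with the factors $m_j$ given by the following table.

| letter | idle | stay | jump |
|---|---|---|---|
| $\mathsf R$ | $1$ | $\cos\beta_j$ | $\sin\beta_j$ |
| $\mathsf I$ | $1-q_j$ | $1-q_j$ | $0$ |
| $\mathsf D$ | $q_j$ | $0$ | $0$ |
| $\mathsf A$ | $0$ | $q_j\mu_j$ | $0$ |
| $\mathsf J$ | $0$ | $0$ | $\sin\beta_j$ |

Call $S$ and $\omega$ *compatible* if all $m_j$ are nonzero. Let $b_S$ be the sum of $\prod_jm_j$ over compatible histories of order greater than $k$. The characters $\prod_{j\in S}s_j$ are orthonormal, so

$$\mathbb E_s[C_{>k}^2]=\sum_{S\text{ surviving}}b_S^2.\tag{8}$$

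**Cauchy–Schwarz for a fixed path.** Given $S$, generate a compatible history in time order. An old gate gets $\mathsf R$, and a new jump gets $\mathsf J$. Any other new gate gets $\mathsf I$ with probability $1-q_j$. With probability $q_j$ it instead gets $\mathsf D$ if it is idle, or $\mathsf A$ if it is a stay.

Let $p_j$ be the probability of the choice made at gate $j$. The products $\prod_jp_j$ are positive and sum to one over the compatible histories. Hence

$$b_S^2\le\sum_{\substack{\omega\text{ compatible}\\\text{order}>k}}\ \prod_j\frac{m_j^2}{p_j}.\tag{9}$$

**Patterns.** The *pattern* $Y$ of a history is obtained by replacing $\mathsf D,\mathsf A,\mathsf J$ with a common symbol $*$. It determines all the subspaces $F_j$. The weights

$$\Pr(Y)=\prod_{j:Y_j=\mathsf I}(1-q_j)\prod_{j:Y_j=*}q_j$$

sum to one, since they describe the process that chooses $*$ with probability $q_j$ at each new gate. A path and a pattern determine at most one compatible history.

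For the letters $\mathsf I,\mathsf D,\mathsf A,\mathsf J$, the ratio $m_j^2/p_j$ equals $1-q_j$, $q_j$, $q_j\mu_j^2$ and $q_j/2$, respectively. Both $\mu_j^2$ and $1/2$ are at most $9/16$. Thus (8) and (9) give

$$\mathbb E_s[C_{>k}^2]\le\left(\frac9{16}\right)^{k+1}\sum_Y\Pr(Y)\sum_S\ \prod_{j:Y_j=\mathsf R}m_j^2.\tag{10}$$

The inner sum runs over surviving paths compatible with some history of pattern $Y$.

**The inner sum is at most one.** Every jump $i$ of such a path has $Y_i\in\{\mathsf R,*\}$, so $g_i\in F_i$. Survival then implies that, for every $j$,

$$\chi(P_{j-1})=\sum_{i\in S,\ i<j}g_i\in F_{j-1}.$$

Build the path backward from $P_D=O$, and consider the choices for $P_{j-1}$ given $P_j$.

- If $Y_j=\mathsf I$, there is no jump, so there is one choice.
- If $Y_j=*$, then $g_j\notin F_{j-1}$. At most one of $\chi(P_j)$ and $\chi(P_j)+g_j$ lies in $F_{j-1}$, so there is at most one choice.
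- If $Y_j=\mathsf R$, the values $m_j^2$ of the available choices sum to at most one.

The total weight never increases, so the inner sum in (10) is at most one. □

### B.3 Proof of Lemma 6.3

**Representation.** For $u\in\mathbb F_2^N$, write $Z^u=\bigotimes_iZ^{u_i}$. For a subspace $F$ and a Pauli $P$ with $\chi(P)\in F$, define the *monomial*

$$[P]_F=2^{-N}\sum_{u\in F^\perp}PZ^u.$$

Each $PZ^u$ here is a Pauli, because $P$ commutes with $Z^u$. Two monomials for the same $F$ either agree up to sign or have no Pauli string in common. Gaussian elimination decides which case holds and finds the sign. Consequently, if $\tau=\sum_i\gamma_i[P_i]_F$ with monomials distinct up to sign, then

$$|\mathrm{Tr}[P'\tau]|\le\max_i|\gamma_i|\quad\text{for every Pauli }P',\tag{11}$$

and this trace is efficiently computable. The initial state is the single monomial $|0\rangle\langle0|=[I]_{F_0}$.

**Each letter preserves the Euclidean norm of the coefficients.** This is clear for $\mathsf I$.

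For $\mathsf R$, the generator $G_j$ commutes with every $Z^u$ with $u\in F_j^\perp$. The map $\mathcal R_j$ fixes the monomials that commute with $G_j$. On the others it acts by plane rotations of the pairs $[P]_{F_j},[iG_jP]_{F_j}$.

For $\mathsf D,\mathsf A,\mathsf J$, choose $u\in F_{j-1}^\perp$ with $u\cdot g_j=1$, so that $Z^u$ anticommutes with $G_j$. Since $[P]_{F_{j-1}}=[PZ^u]_{F_{j-1}}$, we may assume that $P$ commutes with $G_j$. Then

$$[P]_{F_{j-1}}=[P]_{F_j}+[PZ^u]_{F_j},$$

where the first term commutes with $G_j$ and the second anticommutes with it. The maps $\mathcal D_j$, $\mathcal A_j$ and $\mathcal J_j$ send this monomial to $[P]_{F_j}$, $[PZ^u]_{F_j}$ and $[-iG_jPZ^u]_{F_j}$, respectively. In each case, disjoint sets of Pauli strings remain disjoint. Distinct monomials therefore go to distinct monomials, with the same coefficients.

**Algorithm.** Apply the maps $\mathcal M_1,\dots,\mathcal M_D$ of the history to $[I]_{F_0}$. After each map, merge equal monomials and delete all coefficients of magnitude less than $\xi$. The coefficient norm stays at most one, so at most $\xi^{-2}$ terms remain. Let $\widetilde T_\omega$ be the trace of the final operator against $O$. By (11), $|\widetilde T_\omega|\le1$.

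**Error.** Let $\Xi_j$ be the operator deleted at step $j$. It depends only on $s_1,\dots,s_j$, and by (11), $|\mathrm{Tr}[P'\Xi_j]|\le\xi$ for every Pauli $P'$. Telescoping gives

$$T_\omega-\widetilde T_\omega=\sum_{j=1}^D\mathrm{Tr}\big[\mathcal M_{j+1}^\dagger\cdots\mathcal M_D^\dagger(O)\;\Xi_j\big].\tag{12}$$

The adjoints of $\mathrm{id},\mathcal D_i,\mathcal A_i,\mathcal J_i$ send a Pauli to a Pauli or to zero. The adjoint of $\mathcal R_i$ either fixes a Pauli or splits it as in (1). By induction,

$$\mathcal M_{j+1}^\dagger\cdots\mathcal M_D^\dagger(O)=\sum_{S\subseteq\{j+1,\dots,D\}}\alpha_S\Big(\prod_{i\in S}s_i\Big)P_S,\qquad\sum_S\alpha_S^2\le1,$$

with real numbers $\alpha_S$ and Paulis $P_S$ independent of $s$. Averaging over $s_{j+1},\dots,s_D$, the square of the $j$-th term of (12) has mean

$$\sum_S\alpha_S^2\,\mathrm{Tr}[P_S\Xi_j]^2\le\xi^2.$$

The triangle inequality in $L^2$ now bounds the error by $D\xi$. □
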